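# Overfitted Weights Contain a Jointly Gaussian Estimator for Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagonal linear network with a skip connection, $\beta=v+\lambda(w^{\odot2}-u^{\odot2})$, overfits benignly in sparse linear regression: the second-order term learns the signal and $v$ memorizes the noise. We ask what can be learned from the memorized part. We show that rescaling $v$ by one number, computed from the trained weights, turns the interpolator into the target plus white noise, in all $d\gg n$ coordinates at once. For isotropic Gaussian data, the direction of the error is within total variation distance $O(s\log(d)/n+n/d)$ of uniform. Simultaneous confidence intervals can therefore be read from the weights without the data. A limiting case strengthens the theory of the debiased Lasso: its whole studentized error vector is within $O(s\log(d)/n)$ of a standard Gaussian in total variation, and this rate is sharp. The proof rests on an exact finite-sample density for interpolators found by mirror flow.

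## 1 Introduction

A model overfits benignly when it fits noisy labels exactly and still predicts well. For linear regression,
$$y=\beta^{*\top}x+\xi,$$
the usual explanation is that the interpolator stores the noise in many directions that matter little for prediction (Bartlett et al., 2020; Muthukumar et al., 2020).

For sparse $\beta^*$, Zhou and Ge (2023) found a model in which this storage has its own parameters. They train $\beta=v+\lambda(w^{\odot2}-u^{\odot2})$ on $n\ll d$ samples and show that $w,u$ recover the signal while $v$ absorbs the noise. Their proof contains a curious object. On the support $S$ of the target, the quantity they compare with $\beta^*$ is
$$\frac dn\,v_S+\lambda(w^{\odot2}-u^{\odot2})_S ,$$
in which the skip weights are magnified by $d/n$. For them it is a device for controlling gradients.

We ask what this vector is when it is formed on all $d$ coordinates. More broadly, what do the trained weights say about $\beta^*$ once the data are gone?

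### 1.1 Our Result and Technique

After a small correction to the factor $d/n$, the vector is an observation of $\beta^*$ in white Gaussian noise.

**Theorem 1 (Informal).** *Train the model by gradient flow on isotropic Gaussian data with an $s$-sparse target, using a suitable $\lambda$ and small initialization. There are a number $\mu\approx d/n$, computed from the weights, and a vector $g\sim N(0,I_d)$ such that*
$$\mu v+\lambda(w^{\odot2}-u^{\odot2})=\beta^*+\tau g$$
*with probability $1-O(s\log(d)/n+n/d)$. The random scalar $\tau\approx\sigma/\sqrt n$ can be estimated from the weights.*

The formal statement is Theorem 3. The equality has no remainder term, and the probability that it fails has the order of the network's relative excess risk. Corollary 5 transfers the result to the Lasso.

The usual way to prove such normality is to split off a Gaussian term and bound what remains. That remainder is too large for a joint statement. We instead compute the density of the trained weights exactly (Theorem 6). After a change of variables, two elementary inequalities bound this density from below by a rotation-invariant one. A one-sided bound is enough to control total variation.

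### 1.2 Related Works

**Implicit regularization.** The description of diagonal networks as mirror flows is known (Woodworth et al., 2020; Li et al., 2022), and Lemma 2 is an instance of it. Berthier (2025) relates their trajectories to the Lasso path. Zhou and Ge (2023) bound the risk of the model studied here. These works do not address the sampling distribution of the weights.

**Debiased estimators.** Correcting a sparse estimator by a multiple of its residual gradient goes back to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). The last paper includes a degrees-of-freedom adjustment. Bühlmann (2013) uses a correction based on the pseudoinverse, as the skip connection does.

For Gaussian designs with known covariance, Javanmard and Montanari (2018) show that the remainder is negligible in $\ell_\infty$ when $s\log^2d\ll n$. The closest results to ours are those of Bellec and Zhang (2022, 2023). They prove normality of one-dimensional projections of the statistic in Corollary 5, in particular whenever $s\log(d/s)\ll n$. In the proportional regime, Miolane and Montanari (2021) and Celentano et al. (2023) describe coordinate averages and Lipschitz statistics.

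Several of these results allow correlated designs or non-vanishing risk, which ours do not. To our knowledge, none approximates the law of the whole vector in total variation.

**Distribution of interpolators and exact densities.** Han and Xu (2023) approximate the law of the minimum $\ell_2$-norm interpolator by Gaussian comparison and use it for inference. Q. Zhou (2014) obtains a density for the Lasso with a fixed design by changing variables in the optimality conditions. We start in the same way and then integrate out the design. This is a Kac–Rice calculation, a method that Asgari et al. (2025) apply to empirical risk minimization at exponential accuracy. Exact formulas also underlie the integral geometry of noiseless recovery (Amelunxen et al., 2014).

## 2 Preliminary

**Notation.** The letters $C,c$ and the symbol $O(\cdot)$ refer to universal constants. We write $\|\cdot\|$ for the Euclidean or operator norm, $|\mathbb S^{d-1}|$ for the area of the unit sphere, and $X_j$ for the $j$-th column of $X$.

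**Target function and data.** The matrix $X\in\mathbb R^{n\times d}$, with $n<d$, has independent $N(0,1)$ entries. The labels are $y=X\beta^*+\xi$, where $\xi\sim N(0,\sigma^2I_n)$ is independent of $X$ and $\sigma>0$. The target is supported in a set $S$ of size $s\ge1$. Its nonzero entries may be arbitrarily small.

**Learner model, loss and algorithm.** We run gradient flow on $\|X\beta-y\|^2/(2n)$, where
$$\beta=v+z,\qquad z=\lambda(w^{\odot2}-u^{\odot2}),$$
starting from $v=0$ and $w_j=u_j=\alpha$. We allow the second-order term to be present on only the first $m\le d$ coordinates, with $S\subseteq[m]$. The model of Zhou and Ge has $m=d$. We use $m<d$ to reach the Lasso.

**Lemma 2.** *Along the flow, $z_j=2\lambda\alpha^2\sinh(4\lambda v_j)$ for $j\le m$. Almost surely, $v$ converges to the unique vector in the row space of $X$ that satisfies $X(v+z(v))=y$.*

From now on, the weights are those of the limit. We write $z_j',z_j''$ for derivatives in $v_j$. Thus $z_j'=4\lambda^2(w_j^2+u_j^2)$ for $j\le m$, and $z_j\equiv0$ for $j>m$.

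**Reading the weights.** Let $\mu>1$ be the unique solution of
$$\sum_{j=1}^d\frac{1+z_j'}{\mu+z_j'}=n, \tag{1}$$
and define
$$\tilde\beta=\mu v+z,\qquad \hat\tau=\mu\|v\|/\sqrt d. \tag{2}$$
These quantities depend only on the weights, $\lambda$ and $n$.

**Assumption 1.** For a large enough universal constant $C_0$,
$$\theta:=\frac{d\log(\sigma/\alpha)}{2n\lambda}\ \ge\ C_0\,\sigma\sqrt{\frac{\log(2mn)}{n}},\qquad \alpha\le\sigma d^{-7},\qquad \alpha\|\beta^*\|_\infty\le\sigma^2 .$$

The number $\theta$ acts as a Lasso penalty. We set
$$\varepsilon=\frac{s\theta^2}{\sigma^2}+\frac nd .$$

## 3 Main Result

**Theorem 3 (Main result).** *Suppose Assumption 1 holds. On an extension of the probability space there is a vector $U$, uniform on the sphere of radius $\sqrt d$, such that with probability at least $1-C\varepsilon$,*
$$\tilde\beta=\beta^*+\tau U,\qquad\text{where }\ \tau=\|\tilde\beta-\beta^*\|/\sqrt d,$$
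*and*
$$\Big|\frac{\tau}{\hat\tau}-1\Big|\le C\varepsilon\frac nd,\qquad \Big|\frac{\sqrt n\,\hat\tau}{\sigma}-1\Big|\le C\Big(\varepsilon+\sqrt{\frac{\log n}{n}}\Big),\qquad \|\beta-\beta^*\|^2\le C\varepsilon\sigma^2 .$$
*If $\mu$ is replaced by $d/n$ in (2), the same holds with probability at least $1-C(\varepsilon+s^2/n)$.*

The smallest allowed $\theta$ gives $\varepsilon=O(s\log(d)/n+n/d)$. Multiplying $U$ by an independent $\chi_d/\sqrt d$ makes it standard Gaussian, which gives Theorem 1.

The last sentence of the theorem answers the opening question. Consider the regime $\tilde\Omega(s^4)\le n\le\tilde O(\sqrt d)$ of Zhou and Ge, with their $\lambda$, constant $\sigma$, and $\alpha$ a small enough inverse polynomial. There $\varepsilon+s^2/n=\tilde O(s^2/n)$, so their vector is itself signal plus white noise. The correction (1) extends this to the whole range $s\log d\ll n\ll d$.

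**Corollary 4 (Inference without data).** *Suppose Assumption 1 holds, and let $t>0$.*

1. *For every unit vector $a$, the interval $\langle a,\tilde\beta\rangle\pm t\hat\tau$ contains $\langle a,\beta^*\rangle$ with probability $\Pr(|N(0,1)|\le t)+O(\varepsilon)$.*
2. *For every seminorm $N$,*
$$\Pr\big(N(\tilde\beta-\beta^*)\le(1+n/d)\,t\hat\tau\big)\ge\Pr(N(U)\le t)-C\varepsilon .$$

The intervals have asymptotically the length that least squares achieves when all other directions of $\beta^*$ are known. Taking $N=\|\cdot\|_\infty$ gives simultaneous intervals for all $d$ coefficients.

Giving the skip connection infinitely many irrelevant inputs produces a statement about the ordinary Lasso.

**Corollary 5 (Debiased Lasso).** *Consider the data model with any number $m$ of features. Let $\theta\ge C_0\sigma\sqrt{\log(2mn)/n}$, let $\hat z$ minimize $\|y-Xz\|^2/(2n)+\theta\|z\|_1$, and put*
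$$T=\frac{(n-\|\hat z\|_0)(\hat z-\beta^*)+X^\top(y-X\hat z)}{\|y-X\hat z\|}.$$
*Then*
$$d_{\rm TV}\big(T,\,N(0,I_m)\big)\le C\,s\theta^2/\sigma^2 .$$
*Conversely, if $s\theta^2\le c\sigma^2$, there is an $s$-sparse target for which the distance is at least $c\,s\theta^2/\sigma^2$.*

For $m\ge n$ the resulting rate is $s\log(m)/n$. It applies to every event, including those defined by maxima, sums of squares and multiple testing rules.

## 4 Intuitions for the Gaussian Law

This section is heuristic and is not used in the proofs.

**The skip connection stores a correction.** By Lemma 2,
$$v=X^\top(XX^\top)^{-1}(y-Xz). \tag{3}$$
When $d\gg n$ we have $XX^\top\approx dI$, so
$$z+\frac dnv\approx z+\frac1nX^\top(y-Xz).$$
This is the debiasing step for the sparse estimate $z$. The network applies only a fraction $n/d$ of the step, but it keeps the whole direction.

Equation (1) can be rewritten as $\mu=(d-\hat s)/(n-\hat s)$, where $\hat s=\sum_jz_j'/(\mu+z_j')$ is a smooth count of the active coordinates. It is therefore a degrees-of-freedom adjustment.

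**Why a remainder bound is not enough.** The usual decomposition of the debiased error is
$$\frac1nX^\top\xi+\Big(I-\frac1nX^\top X\Big)(z-\beta^*).$$
Each entry of the second term is about $\sqrt{s\log(d)/n}$ standard errors. Even on $S$ alone, its Euclidean norm is about $s\sqrt{\log(d)/n}$ standard errors, which diverges for $s\gg\sqrt n$. This term is mostly additional white noise, so it has to be absorbed into $\tau$ rather than discarded. Working with the density does this automatically.

## 5 Proof Sketch

### 5.1 Step 1: The Exact Law of the Weights

The first step applies to general mirror maps and needs no sparsity.

**Theorem 6.** *Let $\psi$ be a strongly convex $C^2$ function on $\mathbb R^d$, and let $\beta^*$ be arbitrary. Let $v$ be the solution of $X\nabla\psi(v)=y$ in the row space of $X$. For a given value of $v$, put*
$$h=\nabla\psi(v)-\beta^*,\qquad R=\sigma^2+\|h\|^2,\qquad Q=\|v\|^2+\langle v,h\rangle^2/\sigma^2 .$$
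*Use coordinates in an orthonormal eigenbasis of $\nabla^2\psi(v)$, and let $D_I$ be the product of the eigenvalues indexed by $I\subseteq[d]$. Then $v$ has density*
$$\frac{c_{n,d}}{\sigma\,R^{(n+1)/2}\,Q^{(d-n+2)/2}}\sum_{|I|=n}D_I\Big[\big(\sigma^2+\|h_{I^c}\|^2\big)\|v_I\|^2+\langle v_I,h_I\rangle^2\Big],$$
*where $c_{n,d}=\pi^{-(d+1)/2}\,\Gamma(\frac{n+1}2)\,\Gamma(\frac{d-n+2}2)$.*

For example, $\nabla\psi(v)=v$ and $\beta^*=0$ recover the classical law $\|v\|^2\sim\sigma^2\chi_n^2/\chi^2_{d-n+1}$. For our model, $\nabla\psi(v)=v+z(v)$ and the eigenvalues are $1+z_j'$.

### 5.2 Step 2: Comparing with the Uniform Law

Dividing $y,\beta^*,v,w,u,\alpha$ by $\sigma$ and multiplying $\lambda$ by $\sigma$ reduces the problem to $\sigma=1$. We may also assume that $\varepsilon$ is below a small constant, since otherwise Theorem 3 is trivial. Then $n^{-1/2}\le\theta\le1$ and $s/n\le\varepsilon$, and both $n$ and $d/n$ are large.

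Regard $v$ as a free variable, with $\mu=\mu(v)$ given by (1). Define
$$\Delta=z-\beta^*,\qquad h=v+\Delta,\qquad b=\mu v+\Delta,\qquad p_j=\frac{1+z_j'}{\mu+z_j'},\qquad V=\sum_jp_j(1-p_j).$$
At the trained weights, $h=\beta-\beta^*$ and $b=\tilde\beta-\beta^*$.

**Lemma 7.** *The map $v\mapsto b$ is a diffeomorphism of $\mathbb R^d$. Its Jacobian determinant is $(1+H)\prod_j(\mu+z_j')$, where*
$$H=\sum_jH_j,\qquad H_j=\frac{(\mu-1)^2v_jz_j''}{V(\mu+z_j')^3}\ge0 .$$

All these quantities are therefore functions of $b$. Write $b=r\omega$ with $\|\omega\|=1$, and let $\zeta=nr^2/d$. Call $b$ *regular* if $\zeta\in[1/2,2]$ and $\omega$ belongs to
$$\Omega=\Big\{\omega:\ \max_{j\le m}|\omega_j|\le\tfrac{\theta}{8}\sqrt{n/d}\Big\}.$$

We measure position along a ray by the modified logarithmic radius
$$\ell=\log\frac{W}{\sqrt\zeta},\qquad W=\sqrt{1+\|h\|^2}-1+\langle b-h,h\rangle .$$
A dot denotes the derivative $r\,\partial_r$ at fixed $\omega$.

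**Lemma 8.** *At regular points, $\mu=(1+O(\varepsilon))d/n$ and $V\ge n/2$. The quantities $\|h\|^2$, $\|\Delta\|^2$ and $\langle b,\Delta\rangle$ are $O(\varepsilon)$. Moreover $W>0$, and*
$$e^{2\ell}=\zeta+O(\varepsilon),\qquad |\dot\ell|\le1+O(\varepsilon)+\frac{H}{1+H}.$$

Let $f$ be the density of $b$ at the trained weights, and let $\kappa$ be the density of $\frac12\log(\chi_n^2/n)$. The central estimate is the following.

**Lemma 9.** *At regular points,*
$$\kappa(\ell)\le(1+O(\varepsilon))\,(1+H)\,|\mathbb S^{d-1}|\,r^df(b).$$

The factor $H$ accounts for the dependence of $\mu$ on the weights. It can be large when a coordinate is switching on, but it is small on average, uniformly in $\alpha$.

**Lemma 10.** $\mathbb E\big[H\,\mathbf 1\{b\text{ is regular}\}\big]=O(\varepsilon)$.

Now integrate Lemma 9 along a ray against $|d\ell|$. The left side gives almost $1$. The right side gives almost the density of $\omega$ relative to the uniform law. A probability density that is nearly at least $1$ on most of the sphere is close to $1$ in total variation. Appendix C gives the details.

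## 6 Conclusion

The weights that memorize the noise also record how to remove the bias of the sparse fit. One rescaling turns the trained network into an observation of the target in white noise, which supports inference on all coordinates without the data. The same argument gives a sharp total variation bound for the debiased Lasso.

Our results concern gradient flow and isotropic Gaussian data, and we have not treated finite step sizes. We also do not know whether the term $n/d$ in the failure probability is needed. Theorem 6 holds for all $n<d$, so it may be useful when the overfitting is no longer benign.

## Appendix A: Preliminary and Proof for Step 1

### A.1 Proof of Lemma 2

The flow satisfies $dw_j=2\lambda w_j\,dv_j$ and $du_j=-2\lambda u_j\,dv_j$. Hence $w_j=\alpha e^{2\lambda v_j}$ and $u_j=\alpha e^{-2\lambda v_j}$, which gives the formula for $z_j$. Thus $\beta=\nabla\psi(v)$ for a function $\psi$ with $\nabla^2\psi\succeq I$.

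Also $v=X^\top\nu$, where $\nu$ follows the gradient flow of $(\psi(X^\top\nu)-\langle y,\nu\rangle)/n$. Almost surely $X$ has full row rank, so this function is strongly convex. The flow converges to its unique critical point. ∎

### A.2 Proof of Theorem 6

Write $D(v)=\nabla^2\psi(v)$, let $x_i$ be the rows of $X$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For $X$ of full row rank, the map $\nu\mapsto\xi=Xh(X^\top\nu)$ is the gradient of a strongly convex $C^2$ function. It is therefore a diffeomorphism of $\mathbb R^n$. For measurable $F\ge0$, changing variables gives
$$\mathbb EF(v)=\int_{\mathbb R^n}\mathbb E_X\Big[F(X^\top\nu)\,\det\big(XD(X^\top\nu)X^\top\big)\prod_{i=1}^n\varphi_\sigma\big(\langle x_i,h(X^\top\nu)\rangle\big)\Big]d\nu .$$

The expectation depends only on $t=\|\nu\|$, because the law of $X$ is invariant under left rotations. So we take $\nu=te_1$ and integrate against $|\mathbb S^{n-1}|t^{n-1}dt$. Then $v=tx_1\sim N(0,t^2I)$, and the other rows are independent of $v$.

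Condition on $v$. The first row contributes $\varphi_\sigma(\langle v,h\rangle/t)$. For each other row,
$$\varphi_\sigma(\langle x,h\rangle)\,N(0,I)(dx)=(2\pi R)^{-1/2}\,N(0,\Sigma)(dx),\qquad \Sigma=I-hh^\top/R .$$

In the eigenbasis of $D$, the Cauchy–Binet formula gives $\det(XDX^\top)=\sum_{|I|=n}D_I\det(X_I)^2$. The matrix $X_I$ now has first row $v_I/t$ and $n-1$ independent $N(0,\Sigma_{II})$ rows. A standard Gaussian square matrix of order $n-1$ has mean squared determinant $(n-1)!$. Whitening the rows therefore gives
$$\mathbb E\det(X_I)^2=\frac{(n-1)!}{t^2}\det(\Sigma_{II})\,v_I^\top\Sigma_{II}^{-1}v_I=\frac{(n-1)!}{t^2R}\Big[(R-\|h_I\|^2)\|v_I\|^2+\langle v_I,h_I\rangle^2\Big].$$

Let $M$ be the sum over $I$ in the theorem. Collecting the factors, the density of $v$ is
$$\frac{|\mathbb S^{n-1}|\,(n-1)!\,M}{(2\pi)^{(d+n)/2}\,\sigma R^{(n+1)/2}}\int_0^\infty t^{n-d-3}e^{-Q/(2t^2)}dt .$$
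The integral equals $2^{(d-n)/2}\,\Gamma(\frac{d-n+2}2)\,Q^{-(d-n+2)/2}$. The constant follows from $|\mathbb S^{n-1}|=2\pi^{n/2}/\Gamma(n/2)$ and $\Gamma(n)=2^{n-1}\pi^{-1/2}\Gamma(\frac n2)\Gamma(\frac{n+1}2)$. ∎

### A.3 A local limit bound

We need the following standard estimate.

**Lemma A.1.** *Let $N$ be a sum of independent Bernoulli variables with variance $V\ge1$. Let $k$ be an integer, and put $\delta=\mathbb EN-k$. Then*
$$\Pr(N=k)\ge(2\pi V)^{-1/2}\big(1-C(1+\delta^2)/V\big).$$

*Proof.* Let $\phi(t)=\mathbb Ee^{it(N-k)}$, so that $\Pr(N=k)=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\phi$. On $[-\pi,\pi]$ we have $|\phi(t)|\le e^{-V(1-\cos t)}$. For $|t|\le c$, expanding each Bernoulli factor gives
$$\log\phi(t)=-Vt^2/2+O(Vt^4)+i\big(\delta t+O(V|t|^3)\big),$$
with real error terms. On this range,
$$\big|\operatorname{Re}\phi(t)-e^{-Vt^2/2}\big|\le Ce^{-Vt^2/4}\big(Vt^4+\delta^2t^2+V^2t^6\big).$$
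The range $|t|>c$ contributes $O(e^{-c'V})$. Integration proves the claim. ∎

## Appendix B: Proof for Step 2

### B.1 Proof of Lemma 7

Fix $b$. For each $\mu>1$, the equations
$$\mu v_j+z_j(v_j)=\beta_j^*+b_j \tag{4}$$
have a unique solution. As $\mu$ grows, $|v_j|$ and hence $z_j'$ do not increase. So $\sum_jp_j$ decreases strictly and continuously from $d$ to $0$, and exactly one $\mu$ satisfies (1). The map is therefore a bijection.

Implicit differentiation of (1) gives
$$\partial_j\mu=\frac{(\mu-1)^2z_j''}{V(\mu+z_j')^2}. \tag{5}$$
The Jacobian matrix is $\operatorname{diag}(\mu+z_j')+v(\nabla\mu)^\top$, which has the stated determinant. The determinant is positive because $v_jz_j''\ge0$. ∎

### B.2 Proof of Lemma 8

At a regular point, $|b_j|\le\theta/4$ for all $j\le m$. Since $p_j\ge1/\mu$, equation (1) gives $\mu\ge d/n$. The definition of $\theta$ gives $1\le\lambda\le d\log(1/\alpha)$.

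**Non-signal entries.** Call $j\le m$ *quiet* if $\mu|v_j|\le\theta/4$. For such $j$ we have $4\lambda|v_j|\le\frac12\log(1/\alpha)$, so
$$|z_j|,\ z_j',\ |z_j''|\le32\lambda^3\alpha^{3/2}\le Cd^3\alpha\le d^{-3}. \tag{6}$$
Because $v_j$ and $z_j$ have the same sign, (4) shows that every $j\in[m]\setminus S$ is quiet. Hence
$$1/\mu\le p_j\le(1+d^{-3})/\mu\qquad\text{for all }j\notin S.$$
Equation (1) now gives $\mu\le(d+1)/(n-s)$, so $\mu=(1+O(\varepsilon))d/n$. It also follows that $V\ge(d-s)\mu^{-1}(1-2/\mu)\ge n/2$.

**Signal entries.** For $j\in S$, equation (4) and Assumption 1 give $|z_j|\le2/\alpha$. Thus $\sinh(4\lambda|v_j|)\le\alpha^{-3}$, and so $\lambda|v_j|\le\log(1/\alpha)$. Therefore
$$\mu|v_j|\le3\theta,\qquad |\Delta_j|=|b_j-\mu v_j|\le4\theta\qquad(j\in S). \tag{7}$$
Together with (6), this shows that $\|\Delta\|^2$ and $\langle b,\Delta\rangle$ are $O(\varepsilon)$.

**Radial derivatives.** Differentiating (4) gives $(\mu+z_j')\dot v_j=b_j-\dot\mu v_j$. Since $\dot\mu=\sum_j\dot v_j\,\partial_j\mu$, we obtain
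$$(1+H)\dot\mu=\sum_{j\le m}\frac{b_j\,\partial_j\mu}{\mu+z_j'}.$$
If $j$ is not quiet, then $|b_j|\le\mu|v_j|$, so its term has absolute value at most $\mu H_j$. If $j$ is quiet, its term is at most $d^{-3}$ in absolute value, by (5) and (6). Hence
$$\frac{|\dot\mu|}{\mu}\le\frac{H+d^{-2}}{1+H}\le1. \tag{8}$$

Next, $\dot\Delta_j=\frac{z_j'}{\mu+z_j'}(b_j-\dot\mu v_j)$. Its absolute value is at most $4\theta$ on $S$, at most $d^{-3}$ on $[m]\setminus S$, and zero elsewhere. So the radial derivatives of $\|\Delta\|^2$ and $\langle b,\Delta\rangle$ are also $O(\varepsilon)$.

**The modified radius.** Put $\rho=1/\mu$, so that $h=\rho b+(1-\rho)\Delta$. Then
$$\|h\|^2=\rho^2r^2+2\rho(1-\rho)\langle b,\Delta\rangle+(1-\rho)^2\|\Delta\|^2 .$$
We have $\rho^2r^2\le2n/d$, and $|\dot\rho|\le\rho$ by (8). Thus $\|h\|^2$ and its radial derivative are $O(\varepsilon)$. Finally,
$$W=\rho r^2+E,\qquad E=\sqrt{1+\|h\|^2}-1-\|h\|^2+(1-\rho)\langle b,\Delta\rangle,$$
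where $E$ and $\dot E$ are $O(\varepsilon)$. Since $\rho r^2=\zeta+O(\varepsilon)$, we get $W>0$ and $e^{2\ell}=W^2/\zeta=\zeta+O(\varepsilon)$. Moreover,
$$\dot\ell=\dot W/W-1=1-\dot\mu/\mu+O(\varepsilon).$$
The last claim follows from (8). ∎

### B.3 Proof of Lemma 9

Put $\gamma=\mu-1$ and $q=\gamma v=b-h$. Let
$$B=\gamma^2Q=\|q\|^2+\langle q,h\rangle^2,\qquad \Pi=\prod_j(\mu+z_j').$$
At regular points $q\neq0$, because $\|h\|<r$.

**The sum over subsets.** Form a random subset of $[d]$ by including each $j$ independently with probability $p_j$. A given set $I$ of size $n$ has probability $D_I\gamma^{d-n}/\Pi$. Let $N_{-j}$ count the included indices other than $j$. The sum $M$ in Theorem 6 then satisfies
$$M\ge\sum_{|I|=n}D_I\|v_I\|^2=\gamma^{n-d}\,\Pi\sum_jv_j^2\,p_j\Pr(N_{-j}=n-1).$$

By (1), the mean of $N_{-j}$ is within $1$ of $n-1$. Its variance lies in $[n/2-1,n]$. Lemma A.1 gives
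$$\Pr(N_{-j}=n-1)\ge\frac{1-O(\varepsilon)}{\sqrt{2\pi n}}. \tag{9}$$

We also have $p_j\ge1/\mu=(1-O(\varepsilon))n/d$ and $R=1+O(\varepsilon)$. By Cauchy–Schwarz, $\|q\|^2/B\ge1/R$. Dividing the density in Theorem 6 by the Jacobian $(1+H)\Pi$ yields
$$(1+H)f(b)\ge(1-O(\varepsilon))\,c_{n,d}\,\frac{n}{d\sqrt{2\pi n}}\;R^{-n/2}B^{-(d-n)/2}. \tag{10}$$

**The two large powers.** Since $\sqrt R-W=1-\langle q,h\rangle$, expanding $r^2=\|q+h\|^2$ gives
$$B=r^2-2\sqrt R\,W+W^2 .$$
Let $t=W^2/\zeta=e^{2\ell}$ and $a=\sqrt R\,W/\zeta>0$. In these variables,
$$\frac{r^2}{R}=\frac dn\cdot\frac t{a^2},\qquad \frac B{r^2}=\Big(1-\frac nd\Big)\Big(1+\frac{n(1-2a+t)}{d-n}\Big).$$

Set $K=(d/n)^{n/2}(1-n/d)^{-(d-n)/2}$. Using first $1+x\le e^x$ and then $\log a\le a-1$, we find
$$r^dR^{-n/2}B^{-(d-n)/2}\ge K\exp\Big(\frac n2\big[\log t-2\log a-1+2a-t\big]\Big)\ge K\,(te^{1-t})^{n/2}. \tag{11}$$

**The constants.** Stirling's formula gives
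$$c_{n,d}\,|\mathbb S^{d-1}|\,K=\big(1+O(1/n)\big)\sqrt{2d(d-n)}$$
and
$$\kappa(\ell)=\frac{2(n/2)^{n/2}}{\Gamma(n/2)}\,t^{n/2}e^{-nt/2}\le\sqrt{n/\pi}\;(te^{1-t})^{n/2}.$$
Since
$$\sqrt{2d(d-n)}\cdot\frac{n}{d\sqrt{2\pi n}}=\sqrt{n/\pi}\,\sqrt{1-n/d},$$
inequalities (10) and (11) prove the lemma. ∎

### B.4 Proof of Lemma 10

By (6), the indices outside $S$ contribute at most $d^{-2}$ to $H$ at regular points. It suffices to show that each $j\in S$ contributes $O(\theta^2)$ in expectation.

Condition on $X$ and on the part $\xi^\perp$ of the noise orthogonal to $X_j$. Write $\xi=\xi^\perp+tX_j$. The conditional density of $t$ is at most $\|X_j\|$. Let $D=\operatorname{diag}(1+z_k')$. Differentiating the interpolation equation in $t$ gives
$$\frac{dv_j}{dt}=X_j^\top(XDX^\top)^{-1}X_j>0 .$$
We may therefore change variables from $t$ to $v_j$.

Let $a$ be the projection of $X_j$ onto the orthogonal complement of the other columns in $S$. Then $\langle a,X_j\rangle=\|a\|^2$. At regular points $D_{kk}\le2$ for $k\notin S$, so
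$$a^\top XDX^\top a\le(1+z_j')\|a\|^4+2\|X\|^2\|a\|^2 .$$
Put $\mu_0=d/n$. The Cauchy–Schwarz inequality gives
$$\Big(\frac{dv_j}{dt}\Big)^{-1}\le\frac{a^\top XDX^\top a}{\|a\|^4}\le(\mu+z_j')\,\Xi,\qquad \Xi=1+\frac{2\|X\|^2}{\mu_0\|a\|^2}.$$

At regular points we have (7), $V\ge n/2$ and $\mu_0\le\mu\le2\mu_0$. Hence
$$H_j\,(\mu+z_j')\le\frac{12\theta}{n}\cdot\frac{\mu_0|z_j''|}{(\mu_0+z_j')^2}.$$
The last fraction depends only on $v_j$. Its integral over $\mathbb R$ is at most $2$, because $z_j'$ is monotone on each half-line. Consequently,
$$\mathbb E\big[H_j\mathbf 1\{b\text{ is regular}\}\big]\le\frac{24\theta}{n}\,\mathbb E\big[\|X_j\|\,\Xi\big].$$

We have $\mathbb E\|X_j\|^3=O(n^{3/2})$ and $\mathbb E\|X\|^6=O(d^3)$. Since $\|a\|^2\sim\chi^2_{n-s+1}$, also $\mathbb E\|a\|^{-6}=O(n^{-3})$. By Hölder's inequality, the right side is $O(\theta/\sqrt n)=O(\theta^2)$. ∎

## Appendix C: Proof of Main Result (Theorem 3)

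Let $\eta=4\sqrt{\log(n)/n}$, so that $\Pr(|\chi_n^2/n-1|>\eta)\le2n^{-2}$. Let $C_1$ be the constant in the bound $|e^{2\ell}-\zeta|\le C_1\varepsilon$ of Lemma 8. Define
$$G=\{b:\ \omega\in\Omega,\ |\zeta-1|\le\eta+C_1\varepsilon\}.$$
All points of $G$ are regular. For a unit vector $\omega$, put
$$g(\omega)=|\mathbb S^{d-1}|\int_{r\omega\in G}f(r\omega)\,r^{d-1}dr,\qquad g_H(\omega)=|\mathbb S^{d-1}|\int_{r\omega\in G}(Hf)(r\omega)\,r^{d-1}dr .$$
Let $d\omega$ denote the uniform probability measure on the sphere. Then $g$ is the density of the direction of $b$ on the event $\{b\in G\}$. By Lemma 10, $\int g_H\,d\omega=O(\varepsilon)$.

Fix $\omega\in\Omega$. As $r\omega$ crosses $G$, the continuous function $e^{2\ell}$ takes every value in $[1-\eta,1+\eta]$. Lemmas 8 and 9 therefore give
$$1-2n^{-2}\le\int_{r\omega\in G}\kappa(\ell)\,|\dot\ell|\,\frac{dr}r\le(1+C\varepsilon)\,g(\omega)+4g_H(\omega).$$
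Thus $(1-g)_+\le C\varepsilon+4g_H$ on $\Omega$.

The spherical cap bound $\Pr(|\omega_1|>x)\le2e^{-dx^2/2}$ shows that $\Omega^c$ has measure at most $2me^{-n\theta^2/128}\le1/n$. It follows that
$$\int\min(1,g)\,d\omega\ge1-C\varepsilon .$$

On the event $\{b\in G\}$, set $U=\sqrt d\,\omega$ with probability $\min(1,1/g(\omega))$. In all other cases, draw $U/\sqrt d$ from the density proportional to $(1-g)_+$. Then $U$ is uniform. With probability at least $1-C\varepsilon$, both $b\in G$ and $b=\tau U$ hold.

On $G$ we have $n\tau^2=\zeta=1+O(\eta+\varepsilon)$. Lemma 8 gives $\|h\|^2=O(\varepsilon)$ and
$$d\hat\tau^2=\|b-\Delta\|^2=r^2+O(\varepsilon)=d\tau^2\big(1+O(\varepsilon n/d)\big).$$
These are the three remaining bounds.

Finally, suppose $\mu=d/n$ is fixed. We may assume that $s^2/n$ is small. The map $v\mapsto b$ now acts coordinatewise, and Lemmas 7 and 8 hold with $H=0$ and $\dot\mu=0$. Equation (1) is replaced by $n\le\sum_jp_j\le n+s+1$, which follows from (6). By Lemma A.1, the relative error in (9) becomes $O(\varepsilon+s^2/n)$. The rest of the proof is unchanged. ∎

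## Appendix D: Proofs of the Corollaries

### D.1 Proof of Corollary 4

A coordinate of $U$ is within $O(1/d)$ of $N(0,1)$ in total variation (Diaconis and Freedman, 1987). Multiplying $t$ by $1+O(\varepsilon)$ changes $\Pr(|N(0,1)|\le t)$ by $O(\varepsilon)$, uniformly in $t$. With Theorem 3, this proves part 1.

Part 2 is trivial unless $C\varepsilon\le1$. In that case $\tau\le(1+n/d)\hat\tau$ on the event of Theorem 3, and the claim follows from $N(\tilde\beta-\beta^*)=\tau N(U)$. ∎

### D.2 Proof of Corollary 5

Take $\sigma=1$, and write $\hat r=y-X\hat z$ and $k=\|\hat z\|_0$.

**Facts about the Lasso.** For a design with a density, the Lasso solution is almost surely unique and its active columns are linearly independent (Tibshirani, 2013). In particular $k\le n$. Also $\hat r\ne0$ almost surely, since $\hat r=0$ and the optimality conditions would force $\hat z=0$ and $y=0$.

Almost surely, every inactive $j$ satisfies $|\langle X_j,\hat r\rangle|<n\theta$. To see this, fix a support $A$ and a sign vector $\varsigma$. The corresponding residual is
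$$P_A^\perp y+n\theta X_A(X_A^\top X_A)^{-1}\varsigma,$$
where $P_A^\perp$ projects off the columns in $A$. For $j\notin A$, its inner product with $X_j$ has no atoms. This follows by conditioning on $X$ if $|A|<n$, and on $X_A$ if $|A|=n$. There are finitely many choices of $(A,\varsigma,j)$.

**Upper bound.** Keep $n,m,\theta$ fixed. Append $d-m$ independent Gaussian columns to $X$, obtaining $\bar X$, and feed them only to the skip connection. Set $\alpha=e^{-d}$ and $\lambda=d^2/(2n\theta)$. Assumption 1 holds for large $d$, and $K_d=d(\bar X\bar X^\top)^{-1}\to I$ almost surely as $d\to\infty$.

By Lemma 2 and (3), the vector $z\in\mathbb R^m$ minimizes
$$\frac1{2n}(y-Xz)^\top K_d\,(y-Xz)+\sum_{j\le m}\int_0^{z_j}\frac{\theta}{2d}\operatorname{arcsinh}\Big(\frac{te^{2d}}{2\lambda}\Big)dt .$$
These convex functions converge pointwise to the Lasso objective, which has a unique minimizer. Hence $z\to\hat z$. Equation (3) then gives $d\,v_{[m]}\to X^\top\hat r$ and $d\|v\|^2\to\|\hat r\|^2$.

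For inactive $j$, the strict inequality above implies $z_j'\to0$. For active $j$, the bound $z_j'\ge4\lambda|z_j|$ implies $z_j'/d\to\infty$. Consider a subsequential limit $L\in[0,n]$ of $d/\mu$.

- If $L>0$, the active terms of (1) tend to $1$, so $L+k=n$.
- If $L=0$, equation (1) forces $k\ge n$, so again $L+k=n$.

Thus $d/\mu\to n-k$.

The direction $\omega$ of $b$ is also the direction of $(d/\mu)\Delta+dv$. The limits above show that $\sqrt d\,\omega_{[m]}\to T$ almost surely. By Theorem 3, $\sqrt d\,\omega_{[m]}$ is within $C(s\theta^2+n/d)$ of $U_{[m]}$ in total variation. Also $U_{[m]}$ converges in law to $N(0,I_m)$. Total variation is lower semicontinuous under weak convergence, which proves the bound.

**Lower bound.** Let $\beta^*$ have $s$ entries equal to $\theta/2$. Since $s\theta^2\le c$, Bernstein's inequality gives
$$\Pr\big(\|X^\top y/n-\beta^*\|_\infty>\theta/2\big)\le2me^{-c'n\theta^2}\le1/n .$$
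Outside this event $\hat z=0$, so $T$ equals $T_0=(X^\top y-n\beta^*)/\|y\|$.

Let $a=\beta^*/\|\beta^*\|$ and $\rho^2=\|\beta^*\|^2/(1+\|\beta^*\|^2)$, so that $s\theta^2/8\le\rho^2\le s\theta^2/4$. Regressing $Xa$ on $y$ shows that
$$\langle a,T_0\rangle\ \overset{d}{=}\ \sqrt{1-\rho^2}\,Z+\rho Y,\qquad Y=\chi_n-n/\chi_n,$$
where $Z\sim N(0,1)$ is independent of $Y$. The assumptions force $n$ to be large, so $\mathbb EY^2=2n/(n-2)\ge2$ and $\mathbb EY^4=O(1)$. Therefore
$$\mathbb E\cos\langle a,T_0\rangle=e^{-(1-\rho^2)/2}\,\mathbb E\cos(\rho Y)\le e^{-1/2}\big(1-\rho^2/2+O(\rho^4)\big).$$
For a standard Gaussian vector this expectation is $e^{-1/2}$. Hence $d_{\rm TV}(T,N(0,I_m))\ge c''\rho^2-1/n$. This is at least $c\,s\theta^2$ when $C_0$ is large enough. ∎
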